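\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newcommand{\gap}{\mathrm{Gap}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Initialization Agnostic Lower Bound for Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fictitious play (FP) can converge more slowly than Karlin's conjectured rate $O(t^{-1/2})$, even without ties. Wang (2025) obtained the rate $t^{-1/3}$, and Abernethy, Lazarsfeld and Wibisono (2026) obtained $t^{-1/k}$ for every $k$. Both results follow one trajectory from a prescribed start.

We remove the assumption on the start. For every $k$ there is a zero-sum matrix game in which lexicographic FP, started from \emph{any} prior, has duality gap at least $t^{-1/k}$ on a set of rounds of upper density one. For almost every prior no tie ever occurs. Thus no way of initializing FP, random or tailored to the game, yields a polynomial rate valid for all games.
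\end{abstract}

\section{Introduction}
Consider the zero-sum game $\max_{x\in\Delta_n}\min_{y\in\Delta_m}x^\top Ay$ with $A\in[-1,1]^{n\times m}$. In \emph{fictitious play} \cite{brown}, each player keeps a tally of the opponent's actions and best responds to it. The tallies start from a \emph{prior} $(x_0,y_0)\in\mathbb R^n_{\ge0}\times\mathbb R^m_{\ge0}$ and evolve by
\begin{equation}\label{eq:fp}
\begin{cases}
i_t\in\argmax_i\,(Ay_t)[i], & x_{t+1}=x_t+e[i_t],\\
j_t\in\argmin_j\,(A^\top x_t)[j], & y_{t+1}=y_t+e[j_t].
\end{cases}
\end{equation}
Tie-breaking is \emph{lexicographic} if the smallest index is always chosen.

Robinson \cite{robinson} proved that the duality gap of the normalized tallies tends to zero, and Karlin \cite{karlin} conjectured that it is $O(t^{-1/2})$. Daskalakis and Pan \cite{dp} gave a counterexample that uses adversarial tie-breaking. Wang \cite{wang} found a $10\times10$ game with gap $\Theta(t^{-1/3})$ and no ties after the first step. The strongest result of this kind is due to Abernethy, Lazarsfeld and Wibisono \cite{alw}, who obtain $\Theta(t^{-1/k})$ for every $k$.

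In \cite{wang} and \cite{alw} both players must open with a designated action. This action loads a finely tuned score vector, and the analysis relies on the two tallies staying equal forever. Nothing is proved about other openings or typical priors. A much weaker form of the conjecture therefore survives:
\begin{quote}
\emph{Does every zero-sum game have at least one prior from which lexicographic FP converges at rate $O(t^{-1/2})$, or at some other polynomial rate independent of the game?}
\end{quote}

We show that the answer is no (Theorem~\ref{thm:main}). For every $k$ we construct a game in which, from \emph{every} prior, the gap is at least $t^{-1/k}$ on a set of rounds of upper density one. The two players' priors may be unrelated and arbitrarily large. For almost every prior there are no ties, even in the first round.

The proof is a reduction. Given a game with one slow trajectory, we build a larger game in which every trajectory repeatedly erases its own state and then replays the slow one. The game of \cite{alw} serves as the input. Our game has $2^{O(k^2)}$ actions, and for a general prior we do not prove the bound at all large $t$.

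\subsection{Related work}
\paragraph{Upper bounds and initialization} Karlin's rate holds for diagonal games with lexicographic tie-breaking \cite{diag}, and for symmetric play in generalized rock-paper-scissors \cite{rps}. Experiments from random starts are consistent with it \cite{optimism}. Outside zero-sum games, random initialization is reported to avoid the non-convergence in Shapley's example \cite{ganzfried}.

\paragraph{Techniques} Treating the unnormalized gap as an energy that grows only when actions change is standard; see \cite{diag,wang}. Loading a score vector with auxiliary actions is Wang's device. Actions that detect the end of a phase and reset scores appear in \cite{alw}, where the state being reset is known exactly in advance. Here it is unknown. The principle that unknown data must be moved rather than destroyed comes from reversible computation \cite{bennett}.

\section{Preliminaries}
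\subsection{Notations}
Write $\gap_t=\max\{Ay_t\}/\|y_t\|_1-\min\{A^\top x_t\}/\|x_t\|_1$, where $\max\{w\}$ is the largest entry of $w$. The \emph{energy} is $H_t=\max\{Ay_t\}-\min\{A^\top x_t\}$. For a fixed prior, $\gap_t=(H_t+O(1))/t$. We use two known results.

\begin{fact}[\cite{robinson}]\label{fact:rob}
For every matrix, prior and tie-breaking rule, $H_t=o(t)$.
\end{fact}
\noindent Robinson allows any initial score vectors with $H_0=0$. Adding a constant to one player's scores gives the form above.

\begin{fact}[{\cite[Theorem 1.1]{alw}}, after clearing denominators]\label{fact:seed}
For every $k\ge2$ there are a skew-symmetric integer matrix $B$ of order $r=(k+1)^2-5$ and an action $i_0$ with the following property. Let $U_1=B[:,i_0]$, $i_t=\argmax_iU_t[i]$ and $U_{t+1}=U_t+B[:,i_t]$. Then the maximizer $i_t$ is unique for all $t\ge1$, and $\max\{U_t\}=\Theta(t^{1-1/k})$.
\end{fact}
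\noindent We call $B$ the \emph{seed}. Since its diagonal is zero, $\max\{U_t\}$ is nonnegative and nondecreasing.

\subsection{Register games}
Take finitely many pairs $(R,\bar R)$ of real variables, called a \emph{row register} and a \emph{column register}. A \emph{row form} is a linear function $\sum_R\xi_RR$, and a \emph{column form} is a linear function $\sum_R\eta_R\bar R$. Their payoff is $\sum_R\xi_R\eta_R$.

A \emph{unit} is a finite ordered list of forms of one player. A pure strategy selects one form from each of the player's units and adds them. Strategies are ordered lexicographically. In the resulting matrix game, lexicographic FP is the following process.
\begin{quote}
In each round, every unit plays its first form of largest current value. Then each column form played \textbf{adds} $\eta_R$ to $R$, and each row form played \textbf{subtracts} $\xi_R$ from $\bar R$.
\end{quote}
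Indeed, the values of the strategies are then the entries of $Ay_t$ and $-A^\top x_t$. The prior only sets the initial register values, and we allow these to be arbitrary reals. A \emph{switch} $\varphi$ is the unit $(0,\varphi)$. It is \emph{on} exactly when $\varphi>0$.

\begin{fact}\label{fact:energy}
$H_t$ is the total value of the forms played in round $t$, and it is nondecreasing. Only units that change form contribute to $H_{t+1}-H_t$. Each contributes at most the one-round change in the difference between its new and old forms.
\end{fact}
\begin{proof}
During a round, the row forms played gain $\sum_R\xi_R\eta_R$ in total and the column forms played lose the same amount. So $H_{t+1}-H_t$ is the sum over units of the new form minus the old form, evaluated at $t+1$. Each such difference is nonnegative at $t+1$ and nonpositive at $t$.
\end{proof}

\section{The Matching Pennies game}
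Matching pennies has one register pair $(a,b)$ and the units $(-a,a)$ and $(-b,b)$. We call it the \emph{clock}. The register $a$ moves by $+1$ if $b>0$ and by $-1$ otherwise. The register $b$ moves by $-1$ if $a>0$ and by $+1$ otherwise. The clock is \emph{free} when no other form being played involves $a$ or $b$.

\begin{fact}\label{fact:clock}
A free clock revolves around the origin. The quantity $|a|+|b|$ tends to infinity and grows by $O(1)$ per revolution.
\end{fact}
\noindent To see this, replace $a,b$ by $\lceil a\rceil-\frac12,\lceil b\rceil-\frac12$. Play is unchanged, and $|a|+|b|$ now grows by exactly $1$ at each sign change.

Because the spiral widens slowly, it approaches a distant threshold gently. The next lemma, proved in Appendix~\ref{app:graze}, quantifies this.

\begin{lemma}\label{lem:graze}
Let the clock be free except for a switch $\eta(a-L)$, where $0<\eta\le1$ and $L$ is a form in other registers. Start with $|a|+|b|\le L$ and $L$ large. Suppose that $L$ is constant until round $t_0$ and then grows by at least $1/4$ per round. Suppose the switch is on in $M\le L$ rounds before $t_0$, including round $t_0-1$. Then $|a-L|+|b|=O(\sqrt M)$ at $t_0$, and the switch is off from round $t_0+O(\sqrt M)$ on. The constants are absolute.
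\end{lemma}

\section{A Hard Instance for Every Prior}
Fix a seed $B$ of order $r$ and put $N=r+4$. From any prior, FP in our game will settle into a loop:
\begin{enumerate}
\item with the seed paused, overwrite its registers by values known up to a bounded error;
\item at some round $t$, start the slow trajectory and follow it for $\Omega(t)$ rounds.
\end{enumerate}
Section~\ref{sec:derive} explains the design, Section~\ref{sec:instance} defines the game, and Section~\ref{sec:proof} proves the bound.

\subsection{Deriving the instance}\label{sec:derive}
We cannot follow the early part of an arbitrary trajectory. Instead we attach \emph{brakes} to most units. A brake is a switch whose value is roughly the number of rounds in which its unit has been active, minus $\theta t$. By Fact~\ref{fact:rob} this value is at most $o(t)$, so the unit is idle most of the time.

While these units are idle, the clock keeps widening and touches two \emph{sensors} in turn. Each sensor flips the sign of a register $\mu$. Its threshold is essentially the length of the preceding phase, which dwarfs the data left by earlier play. By Lemma~\ref{lem:graze}, each flip reduces $|\mu|$ to about its square root, so $\mu$ becomes bounded. Meanwhile a register $z$ creeps up to zero and sets off an \emph{alarm}. At that moment two quantities are known up to $O(1)$: the sum $z+\mu$, and the difference between the clock's amplitude and the threshold.

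The alarm starts a \emph{script}, which moves these two known quantities into a shift register $(p_1,q_1),\dots,(p_N,q_N)$ and moves one unknown pair out. For $P=(p_0,\dots,p_N)$ and $Q=(q_0,\dots,q_N)$, the required map is
\begin{equation}\label{eq:shift}
(p_1,q_1)\gets(q_0,-p_0),\qquad (p_i,q_i)\gets(p_{i-1},q_{i-1})\ \ (2\le i\le N),\qquad (p_0,q_0)\gets(p_N,q_N).
\end{equation}
We build it from the shears
\[
\mathsf R_v:\ Q\gets Q-vv^\top P,\qquad\qquad \mathsf C_v:\ P\gets P+vv^\top Q .
\]
For a unit vector $v$, the classical three-shear rotation $\mathsf R_v\mathsf C_v\mathsf R_v$ sends $(v^\top P,v^\top Q)$ to $(v^\top Q,-v^\top P)$ and fixes the orthogonal components. Applied twice with $v=(e[i]-e[j])/\sqrt2$, it swaps pairs $i$ and $j$. So \eqref{eq:shift} is a product of $6N+3$ shears.

A shear is performed by a \emph{gate}, which is a pair of switches $\tau\pm v^\top P$. When $\tau$ sweeps through zero, one of the two is on alone for a time proportional to $|v^\top P|$.

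Finally, a \emph{counter} releases the seed after every $N$ scripts. Before that, a \emph{sinker} pushes the column player's gates so low that the running seed cannot trigger them.

\subsection{The instance}\label{sec:instance}
Let $\varepsilon$ be a small absolute constant. Choose $\delta,\gamma,\Gamma,\Lambda,\theta,\theta'$ in this order. Each of $\Gamma,\Lambda$ is sufficiently large, and each of the others sufficiently small, in terms of $B$ and the earlier choices. Put $c=\gamma^2$. The register pairs, with the row register first, are
\[
(a,b),\ (d,\mu),\ (K,z),\ (\rho,\bar\rho),\ (g,\bar g),\ (\alpha,\bar\alpha),\ (\beta,\bar\beta),\qquad (p_i,q_i),\ (\chi_i,\bar\chi_i)\quad(1\le i\le N),
\]
and one pair $(G_\ell,\nu_\ell)$ for each column gate $\ell=0,1,\dots$ defined below. Write $G=\sum_\ell G_\ell$.

\paragraph{Control units} Besides the clock, there are the following.
\begin{itemize}
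\item The \emph{timekeeper} is the column unit with the single form $\bar\rho$.
\item The \emph{counter} is the row unit $(-\chi_1,\dots,-\chi_N)$. Its \emph{position} is the index it plays.
\item The \emph{mode} is the column unit $(0,\ \mu,\ \mu+11z)$. Its forms are called \emph{wait}, \emph{charge} and \emph{alarm}.
\item The \emph{sensors} are the row switches
\[
e_+=a-\tfrac14(d+K-8cp_1),\qquad e_-=\varepsilon\,(a-\rho+d-8cp_1+\Gamma G).
\]
A play of $e_+$ adds $1/4$ to $\mu$ and to $z$. A play of $e_-$ subtracts $\varepsilon$ from $\mu$. Both preserve $q_1+8c\mu$.
\item The \emph{sinker} is the row switch $\delta^3G-g$.
\item The \emph{brakes} are the row switches $K-\theta\rho$, $G-\theta\rho$ and $\beta-\theta'\rho$, the column switch $\bar\alpha-\theta'\sum_i\bar\chi_i$, and the column switches
\[
J_j=\bar g-\theta\sum_i\omega_{ji}\bar\chi_i-\tfrac12\mathbf 1_{j=N}\,\bar\alpha\qquad(1\le j\le N).
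\]
Here $\omega_{jj}=1$, $\omega_{j,j+1}=3$ with indices modulo $N$, and $\omega_{ji}=2$ otherwise. The two brakes containing $\theta'$ are the \emph{seed brakes}.
\end{itemize}

\paragraph{The script} Each gate has a vector $v\in\mathbb R^{N+1}$. The list of gates begins with column gate $0$, which has $v=0$. Next come the $6N+3$ \emph{main} gates for \eqref{eq:shift}: a row gate for each $\mathsf R_v$ and a column gate for each $\mathsf C_v$. The list ends with $N+1$ \emph{extra} row gates.

In this order, give each column gate three consecutive slots and each row gate one, and add one final slot. If there are $I$ slots, label the $i$-th by $s=1-i/(2I)\in[\frac12,1)$. Let $E=\sum vv^\top/(1+2s)$, summed over the main row gates, and let $\sigma=1+\|E\|$. Using the spectral theorem, choose the vectors of the extra gates so that
\begin{equation}\label{eq:extra}
E+\sum_{\text{extra gates}}\Big(1+\frac1{1+2s}\Big)vv^\top=\sigma\,\mathrm{Id}.
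\end{equation}
Put $\lambda=\frac{11}2I(1+\delta)(1+4\delta)$ and define the forms
\[
p_0=c\,(K-\lambda G_0),\qquad q_0=(z+\mu)/c,\qquad S=K-d-a,\qquad \tau_s=sS-a .
\]
Playing $p_0$ subtracts $1$ from $q_0$, and playing $q_0$ adds $1$ to $p_0$, just as for a register pair. Playing $\tau_s$ does not change $q_0$, and playing $q_0$ does not change $S$ or $\tau_s$. We add these switches:
\begin{itemize}
\item the row switch $\delta\tau_1$;
\item for a row gate in slot $s$, the two row switches $\delta\tau_s\pm\sqrt{\delta/2}\;v^\top P$;
\item for column gate $\ell$ with first two slots $s>s'$, the two column switches $\nu_\ell+\delta^4\bar\alpha\pm\frac\delta2\sqrt{1-\delta^2}\;v^\top Q$, and two row switches called its \emph{drivers},
\[
\delta\tau_s+\delta^2(\beta-G_\ell)\qquad\text{and}\qquad\delta\tau_{s'}+\delta^2(\beta+2G_\ell);
\]
\item in the final slot, two row switches called \emph{correctors},
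\[
\varphi_1=\delta\tau_{1/2}+\gamma\lambda_1p_1,\qquad\varphi_2=\delta\tau_{1/2}+\gamma\Psi+\gamma\lambda_2p_1 .
\]
\end{itemize}
The row switches in this list are the \emph{script switches}. It remains to define $\Psi,\lambda_1,\lambda_2$. If the coefficients of $d$ and $a$ in a script switch $\varphi$ are $-x$ and $-y$, put $D_\varphi=\frac1{y-x}+\frac1{y+x}$ and $F_\varphi=\frac y{x+y}$. Set
\begin{equation}\label{eq:psi}
\Psi=8a+5S+\lambda G_0-8(\delta^3G-g)-8\sum_{\varphi\ne\varphi_1,\varphi_2}F_\varphi\,\varphi,
\qquad \lambda_i=\frac{(-1)^i-8\gamma F_{\varphi_i}}{D_{\varphi_i}} .
\end{equation}
The terms $\pm v^\top P$ cancel in the sum. So $\Psi$ is a combination of $a$, $K-d$, $g$, $\beta$ and the $G_\ell$, with coefficients independent of $\gamma$. The numbers $D_{\varphi_i},F_{\varphi_i}$ do not depend on $\lambda_i$, and $\lambda_1,\lambda_2$ stay bounded as $\gamma\to0$.

\paragraph{The seed units} Let $Z=4\max_{i,j}|B[i,j]|$. Border $B$ with two rows $\star,\diamond$ and one column $\circ$:
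\[
\hat B=\begin{array}{c|cc}
&\circ&j\\\hline
\star&-1&-1\\
\diamond&Z&-\frac12(U_1[j]+8Z)\\[2pt]
i&\frac12(U_1[i]+Z-B[i,i_1])&B[i,j]
\end{array}
\]
Note that $Z/4\le\hat B[i,\circ]\le3Z/4$. Number the $r+1$ columns of $\hat B$ by $4,\dots,N$. The row and column \emph{seed units} consist of the form $0$ followed, respectively, by
\[
-\alpha+\Lambda^3\sum_{j=4}^N\hat B[i,j]\,p_j+\mathbf 1_{i=\star}\Lambda^4p_2\quad(i\text{ a row of }\hat B),\qquad
\bar\beta+\Lambda^3q_j-\mathbf 1_{j=\circ}\Lambda^4q_3\quad(4\le j\le N).
\]
A seed unit is \emph{off} when it plays $0$.

\subsection{Lower bound proof}\label{sec:proof}
Fix arbitrary initial register values. The symbol $o(\cdot)$ and the word ``late'' refer to time tending to infinity along this trajectory. Constants in $O,\Omega,\Theta$ may depend on $N$ and $\delta$, but \emph{not} on $\gamma$, later parameters or the prior. The letter $C$ denotes constants that may also depend on $B,\gamma,\Gamma,\Lambda$.

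A round is \emph{quiet} if the alarm is not played and all script switches, column gates, brakes, seed units and the sinker are off. Let $X(t)$ count the non-quiet rounds before $t$, and let $W(t)$ count the wait rounds before $t$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] We have $|a|+|b|=o(t)$. Among the first $t$ rounds, each sensor and brake is on in $o(t)$, and each seed unit in at most $\theta't+o(t)$. For late $t$, $X(t)\le C\theta t$.
\item[(b)] If $t$ is late and $W(t)\le2t/3$, then $e_+$ and the script switches are off at $t$. If $e_-$ is on at $t$, then $W(t)\le CX(t)+o(t)$.
\item[(c)] Let round $t$ be quiet with $e_+$ off. In this round the column gates' values drop by at least $\varepsilon\Gamma/2$ if $e_-$ is on, and are unchanged otherwise. Round $t+1$ is quiet unless a script switch is on in it.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The forms of the timekeeper and the counter never decrease, and every other unit plays a nonnegative value. By Facts~\ref{fact:rob} and~\ref{fact:energy}, every form of every unit therefore has value at most $o(t)$.

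Each play of a brake or of $e_-$ raises $\bar\rho$, or all counter forms, by at least a fixed amount. So there are $o(t)$ such plays. Each play of $e_+$ or of a script switch raises $\mu$ by at least a fixed amount, and only $e_-$ lowers $\mu$. So there are $o(t)$ of these plays too.

Both $\rho$ and $\sum_i\bar\chi_i$ equal $t$ plus a constant. The values of the brakes now give
\[
\bar\alpha,\beta\le\theta't+o(t),\qquad G,K\le\theta t+o(t),\qquad\bar g\le3\theta t+o(t).
\]
Up to $o(t)$, the registers $\bar\alpha,\beta,G,\bar g$ count the plays of the two seed units, the column gates and the sinker. Also $K/11$ counts alarms, up to $CG+o(t)$. This bounds $X(t)$.

(b) The only row registers that change in quiet rounds are $a,d,\rho$. Up to an error $CX(t)+o(t)$, we thus have $d=t-W(t)$ and $e_-=-\varepsilon W(t)$, while $e_+$ and each script switch equal $-\Theta(1)(t-W(t))$. Both claims follow since $\theta$ is small.

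(c) A play of $e_-$ lowers each $\nu_\ell$ by $\varepsilon\Gamma$ and moves $Q$ by $O(\varepsilon/c)$. Nothing else played affects the column gates. The brakes decrease, and the sinker and the seed forms are unchanged. The alarm is not played exactly when $z\le0$ or $\mu+11z\le0$, and lowering $\mu$ preserves this.
\end{proof}

A \emph{tick} is a round in which $e_+$ is on for the first time after a round with $e_-$ on. All late ticks look alike.

\begin{lemma}\label{lem:tick}
There are infinitely many ticks. From any late round with $e_-$ on through the next tick, all rounds are quiet. At a late tick $t$, let $T$ be the value of $d$ and let $j$ be the counter position. Then:
\begin{enumerate}
\item[(a)] $T\to\infty$, $T=o(t)$, and all registers other than $a,b,d,\rho,\bar\chi_j$ are $o(T)$;
\item[(b)] $\mu\le0$, $z\le0$, and all column gates have values at most $-\varepsilon\Gamma(1+|\mu|)/4$;
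\item[(c)] just after the last play of $e_-$ we had $|a|+|b|=o(T)$, and the mode has been wait since then.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $e_-$ is on only finitely often, so that $\mu$ is eventually nondecreasing. If $\mu$ is eventually positive, then $e_+$ and the script switches are eventually off by Lemma~\ref{lem:count}(b). Otherwise they are eventually off because each play raises $\mu$. By Lemma~\ref{lem:count}(a,c), all late rounds are then quiet, with a free clock and a constant mode. In charge mode $e_-/\varepsilon-a$ is constant, and in wait mode $e_+-a$ is constant. By Fact~\ref{fact:clock} a sensor turns on, a contradiction.

Now let $e_-$ be on in a late round $t_-$, and put $\bar t=\max(2W(t_-),\sqrt{t_-})$. By Lemma~\ref{lem:count}(a,b), $\bar t\le t_-/4$, and $e_+$ and the script switches are off throughout $[\bar t,t_-]$. Some round in $[\bar t,2\bar t]$ is quiet, so all rounds in $[2\bar t,t_-]$ are quiet. Hence $X(t_-)\le C\theta\bar t$, and $W(t_-)\le\bar t/4+o(t_-)$. It follows that
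\begin{equation}\label{eq:mostlycharge}
W(t_-)=o(t_-)\qquad\text{and}\qquad\bar t=o(t_-).
\end{equation}

Rounds stay quiet until the first round $t>t_-$ in which $e_+$ or a script switch is on. Such a round exists. Otherwise the infinitely many plays of $e_-$ would make the mode wait forever, contradicting \eqref{eq:mostlycharge}. Replace $t_-$ by the last round before $t$ with $e_-$ on. Then $\mu$ is constant on $(t_-,t]$, and it is nonpositive by Lemma~\ref{lem:count}(b). So $T=t_-+o(t_-)$, which gives (c). After round $2\bar t$, registers other than $a,b,d,\rho,\bar\chi_j$ are changed only by the $o(t_-)$ plays of $e_-$. They are therefore $o(T)$.

While those registers are $o(T)$, a script switch containing $\tau_s$ has value at most
\begin{equation}\label{eq:scriptoff}
\delta\big(-sd+(1+s)|a|\big)+O(\gamma)(d+|a|)+o(T).
\end{equation}
Since $s\ge\frac12$, this is negative if $d\ge T$ and $|a|\le d/4+o(d)$. On $(t_-,t)$ the clock is free and $e_+=a-T/4+o(T)$ is off. By Fact~\ref{fact:clock}, $|a|\le T/4+o(T)$ through round $t$. So the script switches are off at $t$, and $t$ is a quiet tick. At $t$ we have $a=T/4+o(T)$, so $T=o(t)$.

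Finally, \eqref{eq:mostlycharge} gives a charge round in $[2\bar t,t_-]$. In it $\mu>0$ and $z\le0$. Since then $z$ has not changed, and $e_-$ has been played at least $\max(1,|\mu|/\varepsilon)$ times, with $\mu$ evaluated at $t$. Lemma~\ref{lem:count}(c) gives (b).
\end{proof}

Consider a late tick and put $h=1+|\mu|=o(T)$. After at most $4h$ plays of $e_+$ the mode leaves wait, and further plays do not bring it back. Lemma~\ref{lem:graze} applies with $L=\frac14(d+K-8cp_1)$, so $e_+$ is played only $O(\sqrt h)$ more times. All these plays raise the column gates by $O(h/c)$, so the gates stay off by Lemma~\ref{lem:tick}(b) and the choice of $\Gamma$. The script switches stay off by \eqref{eq:scriptoff}. The sinker and the seed units are unaffected, and the brakes and $e_-$ are far below zero.

Let $t_1$ be the round after the last of these plays. The tick is an \emph{event} if the alarm is played at $t_1$, and \emph{plain} otherwise. At an event,
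\begin{equation}\label{eq:event}
|e_+|+|b|+|\mu|+|z|=O(h)\qquad\text{in round }t_1 .
\end{equation}
After a plain tick we have $0<\mu=O(\sqrt h)$. By Lemma~\ref{lem:graze} and \eqref{eq:scriptoff}, rounds then stay quiet with $e_+$ off until $e_-$ turns on. Now apply Lemma~\ref{lem:graze} to $e_-$, whose threshold is constant in charge mode and grows by $1$ per round in wait mode. Here $M\le1+\mu/\varepsilon$, so the value of $\mu$ at the next tick satisfies
\begin{equation}\label{eq:return}
|\mu_{\rm next}|=O\big(\sqrt{\varepsilon(1+\mu)}\big).
\end{equation}
These constants are absolute. We fix $\varepsilon$ so that after every late plain tick
\begin{equation}\label{eq:contract}
|\mu_{\rm next}|\le h^{1/4}/16 .
\end{equation}

The next lemma says that at an event the script runs in the intended order. Its proof, in Appendix~\ref{app:schedule}, follows a piecewise linear motion.

\begin{lemma}\label{lem:schedule}
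At a late event, let $\kappa=T/4+o(T)$ be the value of $a$ at $t_1$.
\begin{enumerate}
\item[(a)] The alarm lasts until $\delta\tau_1$ turns on. Within $O(h)$ further rounds the mode becomes charge and stays so.
\item[(b)] The register $a$ decreases from round $t_1+O(h)$ to a round $t^*$, and then increases until all script switches are off. Each script switch is on during one interval, which contains $t^*$ and ends before $t_1+3\kappa$. The sinker turns on before $t^*$ and stays on.
\item[(c)] Before $t^*$ the gates act one at a time, in slot order, followed by the correctors. The switches of a row gate turn on. Those of a column gate turn on and then off. For $\ell\ge1$, the slope of $\nu_\ell$ is $\delta^2-\delta^3$ between the two times of turning on, and $-\delta^2-\delta^3$ between the two times of turning off.
\item[(d)] Sensors, brakes and seed units stay off during the script. At its end, all registers except $\rho,\bar\chi_j$ are $O(T)$, and
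\[
G=\Theta(T),\qquad\alpha=\delta^4G+o(T),\qquad g=o(T),\qquad z\le-\Omega(T).
\]
\item[(e)] In subsequent rounds $t\le2t_1$, until a brake turns on, only the clock changes form. Meanwhile $e_+$, the script switches and the column gates have values at most $O(T)-\Omega(t-t_1)$.
\end{enumerate}
\end{lemma}

We come to the main step. The errors below do not grow with $T$ or with the unknown contents of the seed's registers.

\begin{lemma}\label{lem:shift}
At a late event, let unprimed registers denote values at $t_1$ and primed registers values at the end of the script. Then
\begin{align*}
p_1'&=(z+\mu)/c+O(1),& q_1'+8c\mu'&=-\sigma p_1'+O\big(h+c|p_1|+c|p_1'|\big),\\
p_i'&=p_{i-1}+O(1),& q_i'&=q_{i-1}-\sigma p_i'+O(1)\qquad(2\le i\le N).
\end{align*}
\end{lemma}
\begin{proof}
\emph{The gates.} From $t_1$ until the first main gate, $Q$ and $p_1,\dots,p_N$ do not change. Afterwards $P$ is changed only by column gates. The vector $Q$ is changed only by row gates, except that the correctors also change $q_1$.

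While both switches of a gate are on, their effects on $P$ and $Q$ cancel. When a row gate turns on, $P$ is constant and $\delta\tau_s$ has slope $\delta$. Its $+$ switch therefore leads its $-$ switch by a signed time $\sqrt{2/\delta}\,v^\top P+O(1)$. This applies $\mathsf R_v$ up to $O(1)$.

While a column gate acts, $Q$ is constant. Its $+$ switch is on longer than its $-$ switch by
\[
\delta\sqrt{1-\delta^2}\;v^\top Q\,\Big(\frac1{\delta^2-\delta^3}+\frac1{\delta^2+\delta^3}\Big)+O(1)=\frac{2\,v^\top Q}{\delta\sqrt{1-\delta^2}}+O(1)
\]
rounds. This applies $\mathsf C_v$ up to $O(1)$. So the main gates perform \eqref{eq:shift} up to $O(1)$, and then $P$ stays equal to $P'$.

After $t^*$ the slope of $\tau_s$ is $-(1+2s)$. Turning a row gate off thus subtracts $vv^\top P'/(1+2s)+O(1)$ from $Q$. By \eqref{eq:extra}, the remaining effect of all row gates is to subtract $\sigma P'+O(1)$. This proves every claim except the one about $q_1'$.

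Let a star denote a value at $t^*$, and let $K^\circ$ be the value of $K$ when the alarm ends. A script switch $\varphi$ is on for $D_\varphi\varphi^*+O(1)$ rounds if it is a corrector. Hence
\begin{equation}\label{eq:q1}
q_1'=-c\,(K^\circ-\lambda G_0^*)-\sigma p_1'-\gamma\sum_{i=1,2}\lambda_iD_{\varphi_i}\varphi_i^*+O(1).
\end{equation}

\emph{The value of $K^\circ$.} By \eqref{eq:event}, at $t_1$ we have $d+K+12a=16\kappa+8cp_1+O(h)$. The left side is conserved while the alarm is played and $a$ decreases. When the alarm ends, $\tau_1=O(h)$, so $a=S+O(h)$ and $K-d=2S+O(h)$. Once the mode is charge, $S$ is constant until $t^*$. Eliminating $d$ and $a$ gives
\begin{equation}\label{eq:K}
K^\circ=8\kappa-5S^*+4cp_1+O(h).
\end{equation}

\emph{The value of $\kappa$.} Between $t_1$ and $t^*$, units change form $O(1)$ times, and each change adds $O(1)$ to the energy by Fact~\ref{fact:energy}. The values of the timekeeper and the counter are constant, and $b^*=O(1)$. Comparing the energy at $t_1$ and at $t^*$ gives
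\[
\kappa=-a^*+\mu^*+(\delta^3G-g)^*+\sum_\varphi\varphi^*+O(h),
\]
where the sum is over all script switches. After $t^*$, a script switch with coefficients $-x,-y$ of $d,a$ falls at rate $x+y$ and adds $x$ to $\mu$ per round. So $\mu'=\mu^*+\sum_\varphi(1-F_\varphi)\varphi^*+O(1)$.

Substitute these two identities and \eqref{eq:K} into \eqref{eq:q1}, and use \eqref{eq:psi}. Up to $O(h+c|p_1|)$,
\begin{align*}
q_1'+8c\mu'&=-\sigma p_1'+c\Psi^*-\sum_{i=1,2}\big(\gamma\lambda_iD_{\varphi_i}+8cF_{\varphi_i}\big)\varphi_i^*\\
&=-\sigma p_1'+c\Psi^*-\gamma(\varphi_2^*-\varphi_1^*)\;=\;-\sigma p_1'-c(\lambda_2-\lambda_1)p_1'.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:after}
Consider a late event with counter position $j$. From the end of its script until the next tick, the script switches and column gates stay off, and $z$, $p_1$ and $q_1+8c\mu$ do not change. At the next tick the position is $j+1$ modulo $N$, and $|\mu|=O(\sqrt T)$.

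If $j\ne N$, the seed units stay off, so $p_i,q_i$ do not change for $i\ge2$. If $j=N$, they stay off until a round $t_2=t_1/(1-\theta)+O(T)$, after which $J_N$ lowers $\alpha$ to $-\Omega(T)$ within $O(T)$ rounds.
\end{lemma}
\begin{proof}
While the sinker stays on and the position is $j$, we have $\bar g=t-t_1+O(T)$ and $\bar\chi_j=t+o(T)$. So the first brake to turn on is $J_j$, in a round $t_2=t_1/(1-\theta)+O(T)$.

By Lemma~\ref{lem:schedule}(d,e), at $t_2$ the following have values at most $-\Omega(\theta t_1)$: the sensors, the script switches, the column gates, and all brakes except $J_j$ and the seed brakes. Call these switches \emph{deep}. We first describe the play while they stay off.

The mode remains charge. While the sinker is on, $J_j$ rises at rate at least $1-3\theta-\frac12>0$. Each play of $J_j$ adds $1$ to $g$, so the sinker turns off after $\delta^3G+o(T)$ rounds. Then $J_j$ falls at rate at least $\theta$ and turns off within $O(T/\theta)$ rounds.

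These $\Omega(T)$ plays raise $-\chi_{j+1}$ faster than the other counter forms, whose initial differences are $o(T)$. A seed brake does not change those differences. So the position becomes $j+1$. If $j\ne N$, no seed form changes. If $j=N$, then $\alpha$ drops by $\delta^3G/2+o(T)$ before the sinker turns off, starting from $\delta^4G+o(T)$.

Next we check that the deep switches stay off until round $3t_1$. Charge, the timekeeper and the counter together raise none of them. The clock, the sinker, $J_j$ and the seed brakes move them by $o(t_1)$. By Lemma~\ref{lem:count}(a), the seed units move them by at most $C\theta't_1$. This suffices because $\theta'$ is small compared with $\theta$.

By Lemma~\ref{lem:count}(a), some round in $[2t_1,3t_1]$ is quiet. By Lemma~\ref{lem:count}(b,c), rounds then stay quiet with $e_+$ off until $e_-$ turns on. Its threshold is $t_1+o(t_1)$. Lemmas~\ref{lem:graze} and~\ref{lem:tick} now give \eqref{eq:return} with $\mu=O(T)$. None of the forms played since the script changes $z$, $p_1$ or $q_1+8c\mu$.
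\end{proof}

\begin{lemma}\label{lem:clean}
There are infinitely many events with position $N$. At the end of the script of each late one,
\begin{equation}\label{eq:clean}
1\le p_i\le O(1/c)\qquad\text{and}\qquad1\le-q_i\le O(1/c)\qquad(2\le i\le N).
\end{equation}
\end{lemma}
\begin{proof}
From a late plain tick to the next tick, $z$ rises by at least $1/4$. Since $z\le0$ at late ticks, there are infinitely many events. Plain ticks do not move the counter, so by Lemma~\ref{lem:after} the positions of late events run cyclically through $1,\dots,N$.

At the tick after a late event, $z\le-\Omega(T)$ and $|\mu|=O(\sqrt T)$, where $T$ belongs to that event. By \eqref{eq:contract}, each further tick up to the next event raises $z$ by $O(\sqrt T)$. So $\Omega(\sqrt T)$ plain ticks come first, and \eqref{eq:contract} brings $|\mu|$ down to at most $1/8$.

Thus $h\le9/8$ at all late events. The first play of $e_+$ then makes $\mu\ge1/8$, and the alarm requires $z>0$. Hence $1/8\le z+\mu\le O(1)$ at $t_1$.

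Lemma~\ref{lem:shift} now gives $p_1'=\Theta(1/c)$ at every late event. The incoming value $p_1$ is then also $O(1/c)$, so $q_1'+8c\mu'=-\sigma p_1'+O(1)$. At round $t_1$ of the next event $\mu=O(1)$, and therefore $p_1$ and $-q_1$ are both $\Theta(1/c)$ and positive. For small $c$, Lemma~\ref{lem:shift} passes this property from pair $i-1$ to pair $i$ at each event. Between scripts, pairs $2,\dots,N$ can change only after position $N$. So the events with positions $1,\dots,N$ establish the property for all of them.
\end{proof}

\begin{lemma}\label{lem:launch}
At every late event with position $N$, $H_{2t_1}\ge\max\{U_{\lfloor\theta't_1/3\rfloor}\}-C'$, where $C'$ does not depend on the event.
\end{lemma}
\begin{proof}
At $t_2$ we have $\bar\alpha,\beta=o(T)$, so the seed brakes stay off for the next $\theta't_1/2$ rounds. During these rounds the seed forms are changed only by the seed units and by $J_N$, which raises all nonzero row seed forms equally.

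By \eqref{eq:clean} and the choice of $\Lambda$, the $\Lambda^4$ terms make $\star$ and $\circ$ the largest nonzero forms of their units. As $\alpha$ falls, the row unit starts playing $\star$. Each such play raises all nonzero column seed forms by $\Lambda^6$. So within $O(T)$ rounds there is a first round in which $(\star,\circ)$ is played. Call it step $1$.

Define the \emph{score} of row $i$ as the sum of $\hat B[i,j]$ over the columns played from step $1$ on. Define the score of column $j$ as the sum of $-\hat B[i,j]$ over the rows played from step $2$ on. The value of a nonzero seed form is $\Lambda^6$ times its score, plus a nonnegative term common to its unit, plus an error. By \eqref{eq:clean}, the error is at most $\Lambda^4$ times a constant independent of $\Lambda$. Scores lie in $\frac12\mathbb Z$, so a positive score that is the unique maximum determines the play.

In step $2$ the column unit still plays $\circ$, and the row unit plays $\diamond$. The scores at the start of the next two steps are
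\[
\begin{array}{c|ccc|cc|c}
\text{step}&\star&\diamond&\text{row }i&\circ&\text{column }j&\text{play}\\\hline
3&-2&2Z&2\hat B[i,\circ]&-Z&\frac12(U_1[j]+8Z)&(\diamond,i_1)\\[2pt]
4&-3&-2Z-\frac12U_1[i_1]&U_1[i]+Z&-2Z&U_1[j]+8Z&(i_1,i_1)
\end{array}
\]
Actions of $B$ only lower the scores of $\star,\diamond,\circ$. By induction and skew-symmetry, at step $u+3$ the other scores are $U_u[i]+Z$ and $U_u[j]+8Z$, and both units play $i_u$.

This continues through $u=\lfloor\theta't_1/3\rfloor$, which is reached before round $2t_1$. The row seed unit then has value at least $\max\{U_u\}$. All other units play values bounded below, and $H$ is nondecreasing.
\end{proof}

\begin{theorem}\label{thm:main}
For every integer $k\ge2$ there is a matrix $A\in[-1,1]^{n\times m}$, with $n,m\le2^{O(k^2)}$, for which FP \eqref{eq:fp} has the following properties.
\begin{enumerate}
\item[(i)] From every prior, under lexicographic tie-breaking, the set of rounds with $\gap_t\ge t^{-1/k}$ has upper density one. From the zero prior, it contains all large $t$.
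\item[(ii)] For Lebesgue-almost every prior, and for almost every prior in $\Delta_n\times\Delta_m$, no tie ever occurs. For these priors the bound holds under every tie-breaking rule.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the seed of Fact~\ref{fact:seed} for $k+1$. By Lemmas~\ref{lem:clean} and~\ref{lem:launch}, there is $c_0>0$ such that, from every prior, $H_t\ge c_0t^{k/(k+1)}$ for infinitely many $t$. Fix $R>1$. If such a $t$ is large, monotonicity of $H$ gives $\gap_u\ge u^{-1/k}$ for all $u\in[t,Rt]$. Since $R$ is arbitrary, the upper density is one.

For the claim about the zero prior, add an independent copy of $B$ on fresh registers, as one row unit and one column unit with $i_0$ listed first. The energy becomes a sum of two nondecreasing energies, so the previous bound persists. From the zero prior the copy contributes $2\max\{U_t\}$ at every $t\ge1$.

There are $O(N)$ switches and a bounded number of other units, each with $O(N)$ forms, and $N=O(k^2)$. Here the constants are absolute, so this gives the size bound. Rescale the matrix into $[-1,1]$, which only changes $c_0$. Delete every row or column that duplicates an earlier one, which affects neither lexicographic play nor the gap.

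A tie between rows $i\ne i'$ now requires $(A[i,:]-A[i',:])(y_0+w)=0$ for some $w\in\mathbb Z_{\ge0}^m$. This confines $y_0$ to countably many hyperplanes. None contains $\Delta_m$: that would force the row difference to be a nonzero constant vector, whose product with $y_0+w$ is nonzero. The same argument applies to columns and proves (ii).
\end{proof}

\begin{thebibliography}{11}
\bibitem{diag} J. Abernethy, K. A. Lai and A. Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. SODA, 2021.
\bibitem{alw} J. Abernethy, J. Lazarsfeld and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
\bibitem{bennett} C. H. Bennett. Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17:525--532, 1973.
\bibitem{brown} G. W. Brown. Iterative solution of games by fictitious play. In \emph{Activity Analysis of Production and Allocation}, 1951.
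\bibitem{dp} C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. FOCS, 2014.
\bibitem{ganzfried} S. Ganzfried. Random initialization solves Shapley's fictitious play counterexample. arXiv:2209.02154, 2022.
\bibitem{karlin} S. Karlin. \emph{Mathematical Methods and Theory in Games, Programming, and Economics}. Addison-Wesley, 1959.
\bibitem{optimism} J. Lazarsfeld, G. Piliouras, R. Sim and S. Skoulakis. Optimism without regularization: constant regret in zero-sum games. arXiv:2506.16736, 2025.
\bibitem{rps} J. Lazarsfeld, G. Piliouras, R. Sim and A. Wibisono. Fast and furious symmetric learning in zero-sum games: gradient descent as fictitious play. arXiv:2506.13086, 2025.
\bibitem{robinson} J. Robinson. An iterative method of solving a game. \emph{Annals of Mathematics}, 54:296--301, 1951.
\bibitem{wang} Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
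\end{thebibliography}

\appendix
\section{Omitted Proofs}
\subsection{Lemma~\ref{lem:graze}}\label{app:graze}
The switch only speeds up the decrease of $b$ while $a>L$. So the clock still revolves, with at most six changes of form per revolution. Put
\[
Y=|a|+|b|+\eta\max(a-L,0)-L.
\]
Initially $Y\le0$. While $L$ is constant, the proof of Fact~\ref{fact:energy} shows that $Y$ is nondecreasing and grows by $O(1)$ per revolution.

At a peak of $a$ we have $|b|\le2$. So a completed pass over a peak at level $Y>0$ contains at least $Y/2-O(1)$ plays of the switch. Summing over passes shows that $Y=O(\sqrt M)$ at $t_0$. Since $a>L$ at $t_0-1$, this gives the first claim.

While $a>0$, the register $b$ falls by at least $1$ per round. So within $O(\sqrt M)$ rounds $a$ is decreasing and is below $L_0$, the value of $L$ at $t_0$. At that point $|a|+|b|=L_0+O(\sqrt{L_0})$. The next ascent of $a$ begins at least $L_0$ rounds later, when $L\ge5L_0/4$. From then on $L$ grows by at least $1/4$ per round and $|a|+|b|$ by $O(1)$ per revolution. So the switch stays off. \qed

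\subsection{Lemma~\ref{lem:schedule}}\label{app:schedule}
Let $u=t-t_1$. We write $\approx$ for equality up to $\zeta T$, where $\zeta$ can be made as small as we wish, given $N$, by taking $\delta$ small, then $\gamma$ small, and the event late. We verify each unit's behavior under the motion described so far, which suffices by induction on rounds.

At $t_1$ the brakes and $e_-$ have values below $-\theta't_1/2$. Since $T=o(t_1)$, they stay off for the $O(T)$ rounds of the script.

\paragraph{The alarm} By \eqref{eq:event}, $a$ is decreasing after $O(h)$ rounds. Up to $o(T)$,
\[
a=\kappa-u,\qquad K=11u,\qquad d=4\kappa+u,\qquad\tau_1=12u-6\kappa .
\]
So $\delta\tau_1$ turns on at $u=\kappa/2+o(T)$. Until then $\tau_s=s\tau_1-(1-s)a\le-\kappa/(4I)+o(T)$ for every slot. The other terms of the script switches are $O(\gamma T)$, so those switches are off.

Each play of $\delta\tau_1$ adds $\delta$ to $\mu$ and subtracts $\delta$ from $z$. This gives (a), because later script switches move $\mu$ and $z$ in the same directions. The only exception is an $o(T)$ change of $z$ by row gates, which comes when $z\le-\Omega(T)$.

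\paragraph{The descent} Now $S=\kappa/2+o(T)$ is constant, and each $\tau_s=sS-a$ rises at rate $1$. The zeros for consecutive slots are $\Delta=\kappa/(4I)+o(T)$ rounds apart.

The remaining terms of a driver are at most an absolute multiple of $\delta^2T$, and change by at most $4\delta^2$ per round. Those of the correctors and row gates are $O(\gamma T)$, by the bounds on $P$ below. So each script switch turns on $\approx$ at its slot and stays on during the descent. Together they change the speed of $b$ by at most an absolute multiple of $I\delta$. Hence $a$ decreases until $t^*\approx t_1+2\kappa$, where $a\approx-\kappa$.

Gate $0$ and the sinker start with values $o(T)$. So both turn on within $o(T)$ rounds of the first driver. Until then the other column gates have kept their nonpositive values. From then on the sinker lowers every $\nu_\ell$ by $\delta^3$ per round. It stays on because $g$ is constant and $G$ is nondecreasing.

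The second driver of gate $0$ follows the first after $w$ rounds, where $\delta(w-\Delta)+4\delta^2w=o(T)$. The register $\nu_0$ rises at rate $\delta^2-\delta^3$ and then falls at rate $\delta^2+\delta^3$. So gate $0$ is on for $2w/(1+\delta)+o(T)$ rounds, and it ends with
\[
G_0=\frac{\kappa}{I(1+\delta)(1+4\delta)}+o(T).
\]
Since $K=11\kappa/2+o(T)$, the choice of $\lambda$ makes $p_0=o(T)$ at this point. Earlier $p_0$ was $O(cT)$. All other entries of $P$ and $Q$ have been $o(T)$ throughout.

While $P,Q=o(T)$, the two switches of a gate change state within $o(T)$ rounds of each other. By induction over the gates, $P$ and $Q$ therefore remain $o(T)$. The exception is the change of $q_1$ by the correctors, which is $O(\gamma T)$.

When the first driver of a column gate $\ell\ge1$ turns on, the sinker has brought $\nu_\ell$ to a value between $-\delta^3T$ and $-\Omega(T)$. It then rises at rate $\delta^2-\delta^3$ until the second driver turns on, and falls at rate $\delta^2+\delta^3$ afterwards. So the gate is on from $\approx$ its first slot to $\approx$ its third. This gives (c).

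\paragraph{The ascent} After $t^*$, the form $\tau_s$ falls at rate $1+2s$ from $\approx(1+s/2)\kappa$. A script switch containing it turns off after
\[
\approx\frac{1+s/2}{1+2s}\,\kappa\le\frac58\kappa
\]
rounds, while $a$ is still negative. This gives (b). The displayed time is strictly decreasing in $s$, so the first driver of each column gate turns off before the second. Thus each $\nu_\ell$ keeps falling, apart from an $O(\gamma T)$ contribution of a corrector. When the correctors start, every $\nu_\ell$ is already at most $-\Omega(T)$. So no column gate turns on again.

\paragraph{The other units} Before the first main gate, the seed forms change only through $\alpha$ and $\bar\beta$, and they decrease. From then on $\alpha\ge\Omega(T)$ because of gate $0$, and $\bar\beta\le-\Omega(T)$ because of the drivers. Also $p_i,q_i=o(T)$ for $i\ge2$. So the seed units stay off.

The sensor $e_+$ is off during the alarm by Lemma~\ref{lem:graze}. Afterwards its threshold exceeds $2\kappa+u/4$, while $|a|\le1.1\kappa+o(u)$. The values listed in (d) follow from the plays just described.

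\paragraph{After the script} The clock is free with amplitude $\approx\kappa$, and $K-d=3\kappa/2-u+o(T)$. The script switches keep falling until the next peak of $a$, at $u\approx4\kappa$. While $a\ge0$, which lasts until $u\approx5\kappa$, we have $\tau_s\le s(K-d)$, which is far below zero. Afterwards
\[
\tau_s\le s\,(3\kappa/2-u)+(1+s)(|a|+|b|)+o(T).
\]
At $u\approx5\kappa$ the right side is $\approx(1-5s/2)\kappa\le-\kappa/4$. Its first term falls at rate $s\ge\frac12$, while $|a|+|b|$ grows by $O(1)$ per revolution. The other terms of a script switch are at most an absolute multiple of $\delta^2T$, plus $O(\gamma)(T+u)$. The sinker keeps lowering the column gates, and $e_-$ stays below $-\varepsilon t_1/2$ up to round $2t_1$. This proves (e). \qed

\end{document}
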